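# Decentralized Task Offloading with Silent User Leaving: A Cube-Root Law for Edge–Cloud Systems with Random Task Dropping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized task offloading can achieve logarithmic regret when users announce that they are leaving. We determine the regret when they leave *silently*. We consider $K$ separate service regions, each with an edge server of capacity $M$ that drops excess tasks uniformly at random, and a cloud that never drops a task. Every user prefers the edge and observes only its own rewards. At most $S$ users leave, at unknown times fixed in advance. Suppose that $S\le M/27$ and that each region has at least $M+(SM^2)^{1/3}$ users. For a fixed reward gap and a sufficiently long horizon $T$, we prove that the minimax regret is $\Theta(S^{2/3}M^{1/3}\sqrt{KT})$, with universal constants. The lower bound holds even if the rewards are known. The matching scheme relays the news of a vacancy through users that have no claim to it. We also give tight rates for smaller populations, for interchangeable waiting users, and for servers that read bids.

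## I. Introduction

In mobile edge computing (MEC), users offload tasks to a nearby server to avoid the delay of a remote cloud. An edge server has limited capacity, so its seats should go to the users that gain most from them. Without a coordinator, the users must find this assignment from the rewards of their own tasks.

Wang, Ye and Lui [1] model this problem as a multi-user multi-armed bandit (MAB). Rewards depend on the user, and an overloaded server processes a random subset of its tasks. Their scheme DEBO is designed for $O(\log T)$ regret, and they report the same order when users leave. That extension assumes that each departure is signalled at the start of an epoch and passed on to the remaining users.

A device that loses power or coverage sends no such signal. Its seat stays empty, while the user that should take it waits in the cloud and notices nothing. We therefore ask: *how much regret does silent leaving cause, and how does it depend on the server capacity?*

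There are three challenges. First, an overload by one task is seen by only one of $M+1$ users. A user that tests a full server by waiting to be dropped wastes about $M$ tasks per test, which leads to regret of order $\sqrt{MT}$ for a single departure. Second, rewards are heterogeneous, so the news must reach a *particular* user, although drops hit random users. Third, any user may leave while the news is being passed on.

We resolve the question for separate service regions that share an uncongested cloud, when every user prefers the edge. Let each region have $M+D$ users, and let at most $S$ users leave in total. The answer is governed by

$$\Gamma=\max\Big\{(SM^2)^{1/3},\;M\sqrt{S/D}\Big\}.\tag{1}$$

Our contributions are as follows.

- For $S\le\min\{M,D\}$ and $T\ge K\Gamma/S$, every decentralized policy has worst-case regret $\Omega(\sqrt{KS\Gamma T})$, even with known rewards and shared randomness (Theorem 1).
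- For $S\le\min\{M/27,D/3\}$, we attain this order with unknown rewards, up to a term of lower order in $T$ (Theorem 2). Thus one departure from one region costs $\Theta(M^{1/3}\sqrt T)$ when $D\ge M^{2/3}$, and direct testing is polynomially suboptimal.
- We identify what produces the cube root (Theorems 3 and 4). The exponent of $M$ becomes $1/4$ if the waiting users are interchangeable, and $0$ if servers select tasks by bids.

The table gives the rates for $S\le M/81$, $D\ge(SM^2)^{1/3}$ and large $T$.

| Setting | Minimax regret |
|---|---|
| Random dropping, general gains | $\Theta(S^{2/3}M^{1/3}\sqrt{KT})$ |
| Random dropping, interchangeable waiting users | $\Theta(S^{3/4}M^{1/4}\sqrt{KT})$ |
| Servers read bids | $\Theta(S\sqrt{KT})$ |

## II. System Model

### A. User Task Offloading

There are $K$ regions. Each has one edge server and $n=M+D$ users, where $D\ge1$. Write $N=Kn$. Users have local indices $1,\dots,n$ and share a clock. In each slot $t\le T$, every present user sends one task either to its own edge server or to the cloud.

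A processed task of user $i$ yields an independent reward in $(0,1]$ from a fixed distribution. Its mean is $\mu_i^{e}$ at the edge and $\mu_i^{c}$ in the cloud. We assume that the *gain* $w_i=\mu_i^e-\mu_i^c$ is nonnegative. Any two gains in a region are equal or differ by at least the *gap* $\Delta\in(0,1/4]$.

### B. Server Computing Capacity

The *load* of an edge server is the number of tasks that it receives in a slot. If the load exceeds $M$, the server processes a uniformly random set of $M$ tasks. The others are *dropped* and yield reward zero. The cloud processes every task.

Tasks carry no messages. The action of a user is a function of its identity, the time, its own past rewards, and a random seed that may be shared. A policy may use $K,M,D,S,T$ and $\Delta$.

### C. Problem Formulation

*1) Silent Leaving:* A *schedule* names at most $S\ge1$ users and a leaving time for each. It is fixed before the run and hidden from the policy. Users that leave do not return.

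*2) Regret:* Let $\mathrm{OPT}_t$ be the largest total mean reward of the users present in slot $t$. It is attained by sending the $M$ largest gains of each region to the edge. The *loss* of slot $t$ is $\mathrm{OPT}_t$ minus the total mean reward of the processed tasks. Each region contributes between $0$ and $n$ to it. Define

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\mathrm{loss}_t,\qquad \mathcal R^*(T)=\inf_{\text{policy}}\ \sup_{\text{rewards, schedule}}\mathcal R(T).$$

*3) Model Discussion:* For $K=1$, this is a two-server instance of the capacity model in [1, Sec. II-B]. For $K>1$, each user reaches only a subset of the servers, a variant also mentioned in [1]. The algorithms of [1] additionally attach labels and bids to tasks. We treat that ability in Section V-B.

## III. Regret Lower Bound

For $S\le\min\{M,D\}$, Eq. (1) gives

$$S\le\Gamma\le M,\qquad \Gamma^2\min\{\Gamma,D\}=SM^2.\tag{2}$$

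### A. Main Regret Result

**Theorem 1.** *Let $S\le\min\{M,D\}$. There is an instance with deterministic rewards and gap $1/4$ with the following property. For every policy and every integer $\tau$ with $\Gamma/(2S)\le\tau\le T$, at least one of these statements holds:*

1. *The regret when nobody leaves is at least $K\Gamma T/(256\tau)$.*
2. *Some schedule causes regret at least $S\tau/16$.*

*Consequently, for $T\ge K\Gamma/S$,*
$$\mathcal R^*(T)\ge\frac{1}{256}\sqrt{KS\Gamma T}.$$

See Appendix A for the proof.

**Remark:** Fix $K,M,D$ and take $S=1$. A policy with $O(\log T)$ regret on this instance when nobody leaves has regret $\Omega(T/\log T)$ for some single departure.

### B. Hard Instance

Every cloud reward is $1/4$. Each region has $M$ *insiders* with gain $3/4$ and $D$ *outsiders*. Among the outsiders, $S$ *heirs* have gain $1/2$, and the rest have gain $1/4$.

Fix a region. Let $x_t$ and $x'_t$ be the numbers of outsiders and heirs at its edge server in slot $t$. Suppose first that nobody has left. A processed outsider gains at least $1/4$ less than an insider, and a dropped outsider forfeits its cloud reward. Hence

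$$\text{loss of the region}\ \ge x_t/4.\tag{3}$$

Suppose next that $S$ insiders have left. The total gain of the processed edge tasks is at most $M/4+(M-S)/2+x'_t/4$. The optimum attains this value with $x'_t=S$. Hence

$$\text{loss of the region}\ \ge (S-x'_t)/4.\tag{4}$$

### C. Spreading of Information

Fix a window of $\tau$ consecutive slots. Condition on the seed and the entire history before it. Since rewards are deterministic, each outsider has a fixed *plan*, which is the set of slots in the window in which it visits the edge if it is never dropped. It follows this plan up to and including its first drop in the window. The plans do not depend on whether insiders leave at the start of the window.

Let $z_t$ be the number of plans that contain $t$, and let $Z=\sum_t z_t$. Let $Y$ and $Y'$ be the numbers of outsiders and heirs that are dropped at least once in the window.

**Lemma 1.** *The following conditional bounds hold whatever the insiders do, and whether or not some of them have left.*

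*(a) $\mathbb E\sum_t x_t\ge\frac12\min\{Z,M\}$.*

*(b) If $Z\le M/2$, then*
$$\mathbb EY\le\frac{2Z\min\{Z,D\}}{M},\qquad \mathbb EY'\le\frac{SZ}{M}+\frac{2Z^2\min\{Z,D\}}{M^2}.$$

See Appendix B for the proof. Part (b) explains the exponent. For large $D$, a budget of $Z$ planned visits informs about $Z^2/M$ outsiders. Their extra load then informs about $Z^3/M^2$ heirs, so reaching $S$ heirs requires $Z\approx(SM^2)^{1/3}$.

The lemma does not restrict the insiders. Theorem 1 therefore holds even if they are told of a departure as soon as it occurs.

## IV. Relay Based Offloading Scheme

We now match Theorem 1 by *relay and epoch based offloading* (REBO). Assume $S\le\min\{M/27,D/3\}$, and set

$$h=\min\Big\{D,\Big\lfloor\tfrac13(SM^2)^{1/3}\Big\rfloor\Big\},\quad y=\sqrt{Sh},\quad \ell_2=\Big\lceil\frac{My}{h^2}\Big\rceil,\quad \ell_3=\Big\lceil\frac My\Big\rceil .$$

We have $9S\le(SM^2)^{1/3}\le M/3$ and $M\sqrt{S/h}\le3\Gamma$. It follows that

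$$3S\le h\le M/9,\quad 1\le y\le h\le\Gamma,\quad h\ell_2\le4\Gamma,\quad S\ell_3\le4\Gamma.\tag{5}$$

The remaining parameters are

$$\tau=\Big\lceil\sqrt{K\Gamma T/S}\Big\rceil,\quad J=\lceil T^{1/4}\rceil,\quad T_1=\lceil54\Delta^{-2}\ln(NT)\rceil,\quad L=\lceil14n^4\ln(NT)\rceil.$$

### A. Epoch Based Time Division

Each region runs REBO separately. After one exploration phase, time is divided into epochs. An epoch consists of a ranking phase and $J$ periods. A period consists of a check phase, a seating phase and an exploitation phase.

Ranking is expensive but rare. Checks are frequent, so they must be cheap when there is no vacancy. They may be expensive after a departure, because the next ranking phase updates the roles.

### B. Algorithm Design

*1) Exploration Phase:* The users take turns to spend $T_1$ slots alone at the edge, while the others use the cloud. User $i$ estimates its gain by $\hat w_i$, using $T_1$ samples of each reward. It then forms the *key*
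$$\kappa_i=n\lfloor3(1-\hat w_i)/\Delta\rfloor+i.$$
Keys are distinct and lie in $\{1,\dots,Q\}$, where $Q=n(\lfloor6/\Delta\rfloor+1)$. For the analysis, we draw the samples in advance, so that users who leave early also have keys.

Let $\mathrm{rk}_t(i)$ be the number of users present in the region in slot $t$ whose keys are at most $\kappa_i$. A present user is *entitled* if $\mathrm{rk}_t(i)\le M$. Ranks never increase, so an entitled user remains entitled until it leaves. A user is *misplaced* if it is entitled and in the cloud, or not entitled and at the edge.

*2) Ranking Phase:* There are $Q$ windows of $L$ slots, in the order $q=Q,Q-1,\dots,1$. In window $q$, exactly the users with key at most $q$ go to the edge. The user $i$ with $\kappa_i=q$ records the fraction $f$ of its tasks that are processed. Its *label* $\rho_i$ is the $m\in\{M,\dots,n\}$ that minimizes $|f-M/m|$.

Labels determine the roles for the epoch. User $i$ is

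- a *resident* if $\rho_i=M$;
- a *reserve* if $M<\rho_i\le M+S$, and also the *prober* if $\rho_i=M+1$;
- a *helper* if $M+S<\rho_i\le M+h$.

*3) Check, Seating and Exploitation Phases:* Algorithm 1 describes one period. Unless it says otherwise, residents use the edge and all other users use the cloud.

> **Algorithm 1: One period of REBO**
>
> 1. **Check, step 1** ($4h$ slots). Erase all marks and alerts. The prober goes to the edge. A resident dropped in this step becomes *marked*. It is also *early-marked* if it is dropped in the first $4S$ slots.
> 2. **Check, step 2** ($\ell_2$ slots). Marked residents go to the cloud. All reserves and helpers go to the edge. A helper dropped in this step becomes *alerted*.
> 3. **Check, step 3** ($\ell_3$ slots). Early-marked residents go to the cloud. All reserves and all alerted helpers go to the edge. A reserve dropped in this step becomes *alerted*.
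> 4. **Seating** ($S$ windows of $L$ slots). A reserve is a *candidate* if it is alerted or if it won in the previous period of this epoch. The candidate with label $M+r$ goes to the edge at the start of window $r$. If it is dropped in that window, it returns to the cloud at once. Otherwise it *wins* and stays at the edge until the period ends.
> 5. **Exploitation** ($\tau$ slots). Residents and winners use the edge.

If the server is full, step 1 very likely marks enough residents to make room for all later visitors, and nobody is alerted. If there is a vacancy, nobody is marked, and step 2 overloads the server by $\Omega(h)$ tasks. The *absence* of drops in step 1 thus causes many drops in step 2. The helpers that are hit pass the signal to the reserves in step 3.

### C. Performance Analysis of REBO

*1) Main Regret Result:*

**Theorem 2.** *Let $S\le\min\{M/27,D/3\}$. For all rewards with gap $\Delta$ and every schedule, REBO satisfies*
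$$\mathcal R(T)\le2200\sqrt{KS\Gamma T}+O\big(N^7\Delta^{-2}T^{1/4}\ln(NT)\big).$$
*Hence $\mathcal R^*(T)=\Theta(\sqrt{KS\Gamma T})$, with universal constants, once $T$ exceeds a fixed polynomial in $N$ and $1/\Delta$.*

See Appendix C for the proof, which uses the next three lemmas.

**Remark:** The constants and the large polynomial in the second term are not optimized. Running REBO with $1/\ln T$ in place of $\Delta$ gives the same leading term on every fixed instance. Restarting at powers of two removes the need to know $T$, at the cost of a constant factor.

*2) Roles under User Leaving:* Call a ranking phase *accurate* if every user $i$ that completes its window, with first slot $s$ and last slot $e$, has

$$\max\{M,\mathrm{rk}_e(i)\}\le\rho_i\le\max\{M,\mathrm{rk}_s(i)\}.\tag{6}$$

Call an epoch *quiet* if the same users are present in the region in all its slots.

**Lemma 2.** *Each label violates Eq. (6) with probability at most $2(NT)^{-3}$. After an accurate ranking phase, the following hold for the present users throughout the epoch.*

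*(a) Every resident is entitled. If $\kappa_i<\kappa_{i'}$ and $\rho_i>M$, then $\rho_i<\rho_{i'}$. In particular, labels above $M$ are distinct and ordered by key, and residents have the smallest keys.*

*(b) Every entitled user is a resident or a reserve. There are at least $h/3$ helpers.*

*(c) Every user that was entitled in the first slot of the epoch is a resident. In a quiet epoch, $\rho_i=\max\{M,\mathrm{rk}(i)\}$ for all $i$.*

*3) Cost of a Check:* For one period, let $W$ count the user-slots of two kinds. The first kind is a user misplaced during the check phase. The second is an alerted reserve at the edge during its own seating window.

**Lemma 3.** *In a quiet epoch with accurate ranking, every period has $\mathbb EW\le45\Gamma$.*

*4) Success of a Check:*

**Lemma 4.** *Suppose that the ranking is accurate and that fewer than $M$ residents are present at the start of a period. Given the past, each reserve that stays through the check phase is alerted with probability at least $2^{-11}$. This holds even if other users leave during the check.*

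Lemmas 2–4 are proved in Appendix D.

## V. Extensions

### A. Interchangeable Waiting Users

Suppose that the $D$ smallest gains of each region are equal. Any waiting user can then fill a vacancy, so the last step of the relay is unnecessary. Let
$$\Gamma'=\max\{\sqrt{SM},\;SM/D\}.$$

**Theorem 3.** *Let $S\le\min\{M/81,D/3\}$ and $T\ge K\Gamma'/S$. On these instances, the minimax regret is at least $\sqrt{KS\Gamma'T}/256$ and at most*
$$O\big(\sqrt{KS\Gamma'T}+N^7\Delta^{-2}T^{1/4}\ln(NT)\big).$$

See Appendix E for the proof.

### B. Servers That Read Bids

Now let tasks carry arbitrary messages. An edge server may choose any set of at most $M$ tasks to process, and it may reply to the users that visit it in that slot. The cloud relays nothing. This covers the use of bids in the auction of [1].

**Theorem 4.** *Let $S\le\min\{M,D\}$ and $T\ge K$. With such servers, the minimax regret is at least $S\sqrt{KT}/32$ and at most $O(S\sqrt{KT}+N^2\Delta^{-2}\ln(NT))$.*

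See Appendix F for the proof. Bids therefore do not restore logarithmic regret. For $S\le M/27$, $D\ge(SM^2)^{1/3}$ and large $T$, they save a factor of order $(M/S)^{1/3}$.

## VI. Related Work

**MEC offloading and shareable arms.** The random-dropping model comes from [1]. Wang, Xie and Lui [2] obtain logarithmic regret for shareable arms when users observe the load or a sharing indicator. Hu and Pacchiano [3] study hard overload penalties without sensing. Both consider a fixed population. To our knowledge, the dependence of the regret on capacity under silent leaving has not been determined before.

**Dynamic multi-user MAB.** The closest upper bounds are for the collision model with common mean rewards; see the survey [4]. Rosenski, Shamir and Szlak [5] obtain $\tilde O(\sqrt{xT})$ regret for $x$ arrivals and departures, with hidden factors polynomial in the system size and the inverse gap. Fan *et al.* [6] obtain a leading term of order $\sqrt{T\log T}$, with a coefficient polynomial in the number of users. These results allow arrivals, and [6] needs no common clock, so ours do not subsume them. In their model, a single visit reveals whether an occupant is present. The cost of reaching one user among the $M$ that share a server does not arise there.

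**Techniques.** Comparing a stationary run with a change in a rarely inspected window is standard for switching bandits [7]. Signalling through deliberate collisions is used by Boursier and Perchet [8]. Periodic restarts, estimating a population from collision frequencies, and keeping a seat after a successful attempt appear in [5]. The new ingredients here are the two-stage spreading bound of Lemma 1 and the marking and relay steps that attain it.

## VII. Conclusion

For separate edge regions with random dropping and an uncongested cloud, silent leaving has minimax regret $\Theta(\sqrt{KS\Gamma T})$ when $S\le\min\{M/27,D/3\}$ and $T$ is large. The logarithmic regret for leaving users in [1] thus cannot be kept without notification. With enough waiting users, the regret grows as the cube root of the capacity. We have not treated arrivals or overlapping regions, where a second congested server could also carry signals.

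## Appendix

### A. Proof of Theorem 1

Use the hard instance, and take $\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint windows. For each region and window, consider $\Pr(Z\le\Gamma/8)$ in the run where nobody leaves.

*Case 1: all these probabilities are below $1/2$.* On the event $Z>\Gamma/8$, Lemma 1(a) and $\Gamma\le M$ give $\mathbb E\sum_tx_t\ge\Gamma/16$. By Eq. (3), each region loses at least $\Gamma/128$ per window in expectation. The total is at least $K\Gamma T/(256\tau)$.

*Case 2: some region and window have probability at least $1/2$.* Let $S$ insiders of that region leave just before that window. The earlier history has the same law as before, and so does $Z$. On the event $Z\le\Gamma/8$, Lemma 1(b) and Eq. (2) give
$$\mathbb EY'\le\frac S8+\frac{2\Gamma^2\min\{\Gamma,D\}}{64M^2}=\frac S8+\frac S{32}\le\frac S4 .$$
An heir that is never dropped follows its plan, so $\sum_tx'_t\le Z+\tau Y'$. By Eq. (4), the conditional expected loss in the window is at least
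$$\frac14\Big(S\tau-\frac\Gamma8-\frac{S\tau}4\Big)\ge\frac{S\tau}8,$$
where we used $\tau\ge\Gamma/(2S)$. The regret is therefore at least $S\tau/16$.

Finally, let $T\ge K\Gamma/S$ and $u=\sqrt{K\Gamma T/S}$. Then $1\le K\Gamma/S\le u\le T$. So $\tau=\lfloor u\rfloor\in[u/2,u]$ is admissible, and both alternatives give regret at least $Su/256$. ∎

### B. Proof of Lemma 1

The load in slot $t$ is at most $M+x_t$. Given the actions in that slot, each edge task is therefore dropped with probability at most $x_t/M$. The first drop of an outsider $i$ occurs in a slot of its plan $P_i$. Hence

$$\Pr(i\text{ is dropped in the window})\le\sum_{t\in P_i}\frac{\mathbb Ex_t}{M}.\tag{7}$$

(a) Suppose $\mathbb E\sum_tx_t\le M/2$, since otherwise we are done. By Eq. (7), each outsider completes its plan with probability at least $1/2$. Thus $\mathbb E\sum_tx_t\ge Z/2$.

(b) An outsider at the edge is following its plan or has already been dropped, so $x_t\le z_t+Y$. Also $z_t\le\min\{Z,D\}$. Summing Eq. (7) over the outsiders gives
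$$\mathbb EY\le\frac1M\sum_tz_t(z_t+\mathbb EY)\le\frac{Z\min\{Z,D\}}M+\frac12\mathbb EY.$$
This is the first bound. Let $z'_t\le\min\{S,z_t\}$ count the heirs whose plans contain $t$. Summing Eq. (7) over the heirs gives
$$\mathbb EY'\le\frac1M\sum_tz'_t(z_t+\mathbb EY)\le\frac{SZ}M+\frac ZM\,\mathbb EY.$$
Substituting the first bound proves the second. ∎

### C. Proof of Theorem 2

*Failure events.* Call a win *false* if the load exceeded $M$ in every slot of the winner's window. In each such slot, the candidate is dropped with probability at least $1/(M+1)$. A window thus produces a false win with probability at most $e^{-L/(M+1)}\le(NT)^{-3}$.

By Hoeffding's inequality, each exploration mean has error above $\Delta/6$ with probability at most $2(NT)^{-3}$. Call a run *good* if it has no such error, no inaccurate ranking and no false win. There are $O(NT)$ failure events, and the total loss is at most $NT$. With Lemma 2, the other runs contribute $O(1)$ to the regret.

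Below we bound the loss of a good run by nonnegative counts. Their expectations are taken given the history up to an accurate ranking phase. We do not condition on the absence of later failures.

On a good run, $w_i>w_{i'}$ implies $\hat w_i-\hat w_{i'}\ge\Delta/3$, and hence $\kappa_i<\kappa_{i'}$. Sending the entitled users to the edge is then optimal. The number of drops is at most the number of misplaced users. The loss of a slot is therefore at most twice that number.

*Exploration and ranking.* Exploration loses at most $NnT_1$. Since $\tau\ge\sqrt T$, there are at most $T^{1/4}+1$ epochs. Ranking loses at most $NQL$ per epoch. Both totals fit in the second term of the theorem.

*Quiet epochs.* All $M$ entitled users are residents, so any win would be false. On a good run there are no winners, every candidate is alerted, and exploitation has no loss. A period therefore loses at most $2W$. By Lemma 3, the quiet epochs of all regions contribute at most $90K\Gamma(T/\tau+1)$.

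*Checking and seating in other epochs.* At most $S$ pairs of a region and an epoch are not quiet. These phases lose at most $SJn(4h+\ell_2+\ell_3+SL)$ in total, which also fits in the second term.

*Exploitation in other epochs.* We first show that a good run has no overload during exploitation. If there is no winner, this follows from Lemma 2(a). Otherwise, the load was at most $M$ in some slot of the last winner's window. All residents and winners still present were at the edge in that slot, which proves the claim. Since gains lie in $[0,1]$, the loss of an exploitation slot is at most the number of entitled users in the cloud.

By Lemma 2(b) and (c), such a user $i$ is a reserve that first became entitled during the current epoch. In particular, it does not have one of the $M$ smallest keys of its region. If $s$ users ever leave a region, only its $M+s$ smallest keys can become entitled. So there are at most $S$ such users in the whole system, each in one epoch.

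Consider a period of that epoch at whose start $i$ is already entitled. Fewer than $M$ residents are present, since residents are entitled and $i$ is not one of them. Unless $i$ leaves, Lemma 4 shows that it is alerted with conditional probability at least $2^{-11}$.

In its seating window, $i$ shares the edge only with residents and earlier winners. They all have smaller keys by Lemma 2(a). The load is thus at most $\mathrm{rk}(i)\le M$, and $i$ wins. For the same reason, it wins in every later period of the epoch while it is present.

Counting also the period in which it becomes entitled, $i$ misses at most $2^{11}$ exploitation phases in expectation. These phases contribute at most $2^{11}S\tau$ in total.

Finally,
$$90K\Gamma(T/\tau+1)+2^{11}S\tau\le2200\sqrt{KS\Gamma T}+O(N).$$
The statement about $\mathcal R^*(T)$ follows from Theorem 1. ∎

### D. Proofs of Lemmas 2–4

*1) Proof of Lemma 2:* Given the keys, the tasks of $i$ in its window are processed independently, with probabilities $M/\max\{M,\mathrm{rk}_t(i)\}$. These probabilities are monotone in $t$. By Hoeffding's inequality, $f$ is within $1/(3n^2)$ of their average, except with probability $2e^{-2L/(9n^4)}\le2(NT)^{-3}$. The values $M/m$ for $M\le m\le n$ are at least $1/n^2$ apart. Rounding therefore gives Eq. (6).

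(a) If $\rho_i=M$, then $\mathrm{rk}_e(i)\le M$, so $i$ is entitled from then on. Now let $\kappa_i<\kappa_{i'}$ and $\rho_i>M$. The last slot $e'$ of the window of $i'$ precedes the first slot $s$ of the window of $i$. The rank $\mathrm{rk}_{e'}(i')$ counts $i'$ and every user counted by $\mathrm{rk}_s(i)$. Thus
$$\rho_{i'}\ge\mathrm{rk}_{e'}(i')\ge\mathrm{rk}_s(i)+1\ge\rho_i+1.$$

(b) A rank falls by at most $S$ during the run, so an entitled user has label at most $M+S$. The users with the $M+h$ smallest keys have labels at most $M+h$, and at least $M+h-S$ of them are present. By (a), there are at most $M$ residents and $S$ reserves. This leaves at least $h-2S\ge h/3$ helpers.

(c) Both claims follow directly from Eq. (6). ∎

*2) Proof of Lemma 3:* There are exactly $M$ residents and one prober. Each slot of step 1 drops one of these $M+1$ users uniformly at random.

Let $m\in\{S,h\}$. While fewer than $m$ residents are marked, a slot fails to mark a new one with probability at most $m/M$. If fewer than $m$ are marked after $4m$ slots, at least $3m+1$ slots have failed in this way. Since $m\le M/9$, this has probability at most
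$$2^{4m}\Big(\frac mM\Big)^{3m+1}\le\frac{9m^2}{M^2}\Big(\frac{16}{729}\Big)^m\le\frac1{4M^2}.$$
So with probability at least $1-1/(2M^2)$, at least $h$ residents are marked and at least $S$ are early-marked. On this event, the load is at most $M$ in step 2 and then in step 3, and nobody is alerted.

There are always at most $4h$ marked and $4S$ early-marked residents. Apart from alerted helpers in step 3, the check phase adds at most
$$4h+5h\ell_2+5S\ell_3\le44\Gamma$$
to $W$, by Eq. (5).

If marking fails, alerted helpers add at most $h\ell_3\le M^2/9$. An alerted reserve faces load at least $M+1$ in its window, so it stays for at most $M+1$ slots in expectation. Since $M^2/9+S(M+1)\le M^2$, the failure event adds at most $1/2$ to $\mathbb EW$. ∎

*3) Proof of Lemma 4:* There is at most one prober, so step 1 has load at most $M$ and nobody is marked. By Lemma 2(b), the present residents and reserves always number at least $M$. The loads in step 2 are therefore at least $M+h/3$. They are determined by the roles and the schedule, so the drops in different slots of step 2 are independent.

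Consider the helpers that are still present at the end of step 3. There are at least $h/3$ of them. Let $A$ be the number that are alerted. Each is dropped with probability at least $h/(4M)$ in every slot of step 2. It is thus alerted with probability at least
$$1-e^{-\ell_2h/(4M)}\ge1-e^{-y/(4h)}\ge\frac y{5h}.$$
Hence $\mathbb EA\ge y/15\ge1/15$.

Two given users both survive a slot of load $m\ge M$ with probability $\frac{M(M-1)}{m(m-1)}\le(M/m)^2$. The alert indicators therefore have nonpositive covariances, and $\mathbb EA^2\le\mathbb EA+(\mathbb EA)^2$. The Paley–Zygmund inequality gives

$$\Pr\Big(A\ge\frac y{30}\Big)\ge\frac{(\mathbb EA)^2}{4\,\mathbb EA^2}\ge\frac{\mathbb EA}{4(1+\mathbb EA)}\ge\frac1{64}.\tag{8}$$

The load in step 3 is at least $M+A$. On the event in Eq. (8), a reserve is dropped with probability at least $A/(M+A)\ge y/(31M)$ in each slot. It is then alerted with probability at least $1-e^{-1/31}\ge1/32$. Multiplying by $1/64$ completes the proof. ∎

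### E. Proof of Theorem 3

*Lower bound.* In the hard instance, give every outsider gain $1/4$. Eq. (3) still holds. After $S$ insiders leave, the loss is at least $(S-x_t)/4$.

We have $S\le\Gamma'\le M$ and $\Gamma'\min\{\Gamma',D\}=SM$. If $Z\le\Gamma'/8$, Lemma 1(b) therefore gives $\mathbb EY\le S/4$. Also $\sum_tx_t\le Z+\tau Y$. Appendix A now applies with $(\Gamma',x_t,Y)$ in place of $(\Gamma,x'_t,Y')$.

*Upper bound.* Modify REBO as follows.

- Set $h=\min\{D,\lfloor\sqrt{SM}\rfloor\}$, $\ell_2=\lceil SM/h^2\rceil$ and $\tau=\lceil\sqrt{K\Gamma'T/S}\rceil$.
- Make every user with label in $(M,M+h]$ a reserve, and use $h$ seating windows.
- Alert each reserve that is dropped in step 2, and omit step 3.

Then $3S\le h\le M/9$ and $h\ell_2\le3\Gamma'$. The proof of Lemma 3 gives $\mathbb EW\le4h+5h\ell_2+h(M+1)/(4M^2)=O(\Gamma')$. All parts of Appendix C carry over, except the bound on the exploitation loss.

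On a good run, every present user whose gain exceeds the minimum of its region is a resident. There is no overload during exploitation, so the loss of such a slot is at most the number of empty seats.

Fix a region and an epoch with accurate ranking, and regard the ranking phase as period $0$. Let $d_p$ count the departures in period $p$. Let $v_p=(M-o_p)^+$, where $o_p$ counts the residents and winners present at the end of period $p$. Exploitation in period $p$ loses at most $\tau v_p$. Lemma 2(c) gives $v_0\le d_0$ and $v_p\le S$.

Let $A_p$ count the reserves that did not win in period $p-1$, are alerted in period $p$, and stay until its end. We claim that
$$v_p\le(v_{p-1}-A_p)^++d_p.$$
If no candidate is dropped in its window, every candidate that stays wins, and the claim follows. If a candidate is dropped in its window, the residents and winners number at least $M$ at that moment, so $v_p\le d_p$.

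Suppose $v_{p-1}>0$. Then nobody is marked in period $p$. At least $M+h-S$ residents and reserves are present throughout the period, and fewer than $M$ of them are residents or previous winners. So step 2 has load at least $M+h/3$, and at least $h/3$ reserves can contribute to $A_p$.

The derivation of Eq. (8), with $y=S$, shows that $A_p\ge S/30\ge v_{p-1}/30$ with conditional probability at least $1/64$. Consequently,
$$\mathbb Ev_p\le\Big(1-\frac1{1920}\Big)\mathbb Ev_{p-1}+d_p.$$
Summing over periods, epochs and regions bounds the expected exploitation loss by $1920S\tau$. ∎

### F. Proof of Theorem 4

*Lower bound.* Eqs. (3) and (4) hold for any admission rule. Use the hard instance and windows of length $\tau=\lfloor\sqrt{KT}\rfloor$. Before its first edge visit in a window, an heir sees only deterministic cloud rewards. The number $V$ of heirs of a region that visit in the window is therefore determined by the seed and the earlier history.

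If $\Pr(V\le S/2)\ge1/2$ for some region and window, let $S$ insiders leave just before it. Eq. (4) gives regret at least $S\tau/16$. Otherwise, Eq. (3) gives expected loss at least $S/16$ per region and window when nobody leaves, for a total of at least $KST/(32\tau)$. Both bounds are at least $S\sqrt{KT}/32$.

*Upper bound.* Run the exploration phase of REBO. In one further slot, all users send their keys and the server replies with their ranks. These steps, together with the event of an estimation error, cost $O(N^2\Delta^{-2}\ln(NT))$.

From then on, the users with reported rank at most $M+S$ visit the edge together once every $\tau=\lceil\sqrt{KT}\rceil$ slots, starting immediately. The server processes the $M$ smallest keys. A user that is processed stays at the edge for good, and all others use the cloud between visits.

The visitors include every entitled user, so exactly the entitled users are processed. Each joint visit loses at most $S$ per region. At most $S$ users become entitled after the first joint visit, and each waits at most $\tau$ slots. The remaining regret is thus at most $KS(T/\tau+1)+S\tau=O(S\sqrt{KT}+N)$. ∎
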